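# Optimal Sensor Deception: PSPACE-Completeness in a Two-Sensor Corridor and Conditionally Tight Time Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the minimum-cost sensor deception problem of Rahmani, Ahadi, and Fu, an agent relabels sensor events in advance so that each of its intended tours looks like an allowed tour. Their main theorem states that the problem is NP-hard. We prove that it is PSPACE-complete. Hardness holds in a single corridor with two-way doors, two beam sensors, unit costs, a four-state itinerary automaton, and an eight-state deviation automaton. With three sensors and finite costs written in binary, feasible instances cannot be approximated in polynomial time even within a factor exponential in the number of rooms, unless P = PSPACE. For general world graphs with $n$ vertices and $k$ events, we solve the problem in time $k^k2^n$ times a polynomial, using the model's assumption that the unaltered sensors certify the itinerary. Under the Strong Exponential Time Hypothesis, no constant fraction of the exponent can be saved in either factor or in their product.

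## 1 Introduction

A monitoring system often knows an agent's movements only through the sensors that the agent triggers. Yu and LaValle [16] asked when such a record is consistent with the agent's own account. Rahmani, Shell, and O'Kane [14] studied how few sensors suffice to *certify* an itinerary, that is, to tell every allowed tour from every forbidden one.

A certifying system can still be defeated by tampering. Rahmani, Ahadi, and Fu [13] introduced *minimum-cost sensor deception* (MCSD), in which the agent pays to relabel events before it starts to move. Their main theorem states that MCSD is NP-hard. They also give an integer linear program whose size bound contains the factor $2^{|V||Q_{\mathcal I}|}$, where $V$ is the set of regions and $Q_{\mathcal I}$ is the state set of the itinerary automaton.

In this paper, we ask how hard MCSD is exactly, and whether simple floor plans make it easier. Consider a row of rooms in which each door is guarded by one of two beam sensors. There are only four ways to relabel the two events. Nevertheless, deciding whether any of them works is as hard as the general problem. Our results are as follows, for $n$ vertices, $k$ events, and input length $N$.

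1. The decision problem is PSPACE-complete. It is hard on such corridors with unit costs and automata of at most eight states (Theorems 1 and 2). With one event it is in P (Proposition 1).
2. Unless NP = PSPACE, no equivalent integer linear program can be built in polynomial time. Unless P = PSPACE, feasible three-sensor corridors with finite binary-encoded costs admit no polynomial-time $2^{\mathrm{poly}(n)}$-approximation (Corollaries 1 and 2). Better programs and approximation algorithms were both proposed as future work in [13].
3. Certifying instances can be solved in time $k^k2^nN^{O(1)}$ (Theorem 3). On general world graphs, the exponents of both factors and of their product are optimal under the Strong Exponential Time Hypothesis, SETH (Theorem 4).

The closest earlier hardness result is due to Phatak and Shell [12]. They proved that sensor selection with privacy constraints is PSPACE-complete, by copying two arbitrary nondeterministic automata into a directed world graph. Kao *et al.* [9] proved that universality is PSPACE-complete for binary automata in which every state accepts. These results suggest PSPACE-hardness of MCSD on unrestricted directed graphs. They do not cover corridors, where every move can be undone and no room has more than two doors. Our reduction combines the error-detection method of Meyer and Stockmeyer [10] with zigzag paths of the kind used for digraph homomorphisms by Feder and Vardi [6] and Bulín *et al.* [5].

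On running time, Balun *et al.* [2] showed that SETH excludes time $2^{n/(2+\varepsilon)}$ for opacity and universality of $n$-state automata. Their automaton counts through truth assignments with two states per variable. We also count through assignments, but use one vertex per variable. We compare letters at a fixed distance, as Björklund *et al.* [4] and Figueira *et al.* [7] do, and add the weight check of Berger codes [3]. Our parameter $n$ excludes the states of the deviation automaton, so we claim no improvement for the problems of [2].

Section 2 recalls the model and Section 3 proves hardness. Section 4 shows how to verify an alteration. Section 5 gives the planning algorithm and its lower bound, and Section 6 works through an instance.

## 2 Preliminaries and Problem Formulation

The model is that of [13].

### 2.1 Modeling the environment

**Definition 1 (World graph).** A *world graph* $\mathcal G$ is a finite directed multigraph $(V,E,\mathrm{src},\mathrm{tgt})$ with an initial vertex $v_0$ and a finite set of sensors. The sensors have disjoint finite event sets, whose union is $Y$. Every edge $e$ carries a nonempty *observation* $\mathcal O(e)\subseteq Y$.

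We write $\mathrm{Walks}(\mathcal G)$ for the set of finite walks from $v_0$, including the empty walk. We extend $\mathcal O$ to walks edge by edge, and abbreviate the observation $\{y\}$ to $y$. For a deterministic finite automaton (DFA) $\mathcal A$ over $E$, let
$$W(\mathcal A)=L(\mathcal A)\cap\mathrm{Walks}(\mathcal G).$$

A *beam sensor* has one event and does not detect direction. As in [13], one sensor may guard several doors.

**Definition 2 (Corridor).** A *corridor* is a world graph whose vertices, called *rooms*, are arranged in a row. Consecutive rooms are joined by one *door*: a pair of opposite edges, both labeled by the event of one beam sensor. There are no other edges.

### 2.2 Problem Description

An *itinerary DFA* $\mathcal I$ specifies the allowed walks $W(\mathcal I)$. A *deviation DFA* $\mathcal D$ specifies the agent's intended walks $W(\mathcal D)$.

**Assumption 1 (Certification).** No walk in $W(\mathcal I)$ has the same observation sequence as a walk in $\mathrm{Walks}(\mathcal G)\setminus W(\mathcal I)$.

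This assumption is part of the problem in [13], and it can be checked in polynomial time [14]. It holds whenever membership in $W(\mathcal I)$ depends only on the observation sequence. That is the case in all our reductions.

**Definition 3 (Deceptive alteration).** An *alteration* is a map $A:Y\to Y$. It changes the observation of $e$ to $\mathcal O_A(e)=A(\mathcal O(e))$. It is *deceptive* if
$$\mathcal O_A(W(\mathcal D))\subseteq\mathcal O(W(\mathcal I)).$$
Given $c:Y\times Y\to\mathbb Q_{\ge0}\cup\{\infty\}$, its cost is $C(A)=\sum_{y\in Y}c(y,A(y))$.

Numbers are written in binary. *Unit costs* means $c(y,y)=0$ and $c(y,y')=1$ for $y\ne y'$. In [13], $A(\mathcal O(e))$ is read first as a set and later as a multiset. Our proofs hold under either reading.

> **Problem: MCSD**
>
> **Input:** $\mathcal G,\mathcal I,\mathcal D,c$ satisfying Assumption 1.
>
> **Output:** A cheapest deceptive alteration, or "Infeasible" if there is none.

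Throughout, $n=|V|$, $k=|Y|$, $N$ is the input length, and logarithms have base 2.

## 3 Hardness of MCSD

We work with the following decision problem.

> **Decision Problem: MCSD-DEC**
>
> **Input:** An MCSD instance and a rational budget $l\ge0$.
>
> **Output:** Yes if some deceptive $A$ has $C(A)\le l$, and No otherwise.

Our starting point is a simple form of the standard circuit iteration problem.

> **Decision Problem: LOOP**
>
> **Input:** Boolean variables $x_1,\dots,x_m$, initially all 0, and a list of $J\ge1$ instructions "if $x_i=\beta$ then $x_j:=\gamma$", with $\beta,\gamma\in\{0,1\}$. The list is executed repeatedly, and each execution is called a *pass*.
>
> **Output:** Yes if $x_1=1$ at the end of some pass, and No otherwise.

**Lemma 1.** LOOP is PSPACE-hard.

*Proof.* Fix a deterministic polynomial-space machine and an input. Encode configurations by bit strings, taking the exclusive-or with the initial configuration so that the latter becomes all zeros. Let halting configurations be their own successors. In polynomial time we can build a NAND circuit whose output gates give the successor of a configuration and say whether it is accepting.

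Use one variable for each configuration bit, one for each gate, and a further variable $x_1$. The instruction "if $z=1$ then $z:=0$" clears $z$. Following it by "if $x=0$ then $z:=1$" and "if $y=0$ then $z:=1$" computes a NAND gate. Following it instead by "if $x=1$ then $z:=1$" copies $x$ to $z$. A pass evaluates the gates in topological order, then copies the outputs to the configuration variables and to $x_1$. The answer is Yes exactly when the machine accepts. ∎

To store the variables in a corridor, we give its rooms integer *heights*. A *profile* is a finite sequence of integers in which consecutive terms differ by 1. Profiles are concatenated by identifying their common endpoint. The profile of a walk is the sequence of heights that it visits.

Put $\tau=6m+1$ and $H=2\tau+3$. For $0\le t\le\tau$, *level $t$* is the pair $\{2t+1,2t+2\}$. For $K,K'\subseteq\{0,\dots,\tau\}$, define three profiles:

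- $\mathrm{up}(K)$ climbs straight from $0$ to $H$, except that it crosses each level in $K$ three times: up, down, and up.
- $\mathrm{down}(K)$ is the reversal of $\mathrm{up}(K)$.
- $\mathrm{hill}(K,K')$ is $\mathrm{up}(K)$ followed by $\mathrm{down}(K')$.

The *east wing* is a row of rooms whose heights are $-2,-1,0$, continued by *slopes* $1,\dots,\tau$. Slope $t$ has heights $\mathrm{up}(\{t\})$ for odd $t$ and $\mathrm{down}(\{t\})$ for even $t$. Every term of this sequence is a separate room.

Let slope $t$ join rooms $z_{t-1}$ and $z_t$. For $0\le s\le3m$, the room $z_{2s}$ has height 0 and is called *valley $s$*. The room $z_{2s+1}$ has height $H$ and is called a *peak*.

**Lemma 2.** In the east wing, the walks from a given valley with profile $\mathrm{up}(K)$ end at exactly those peaks joined to it by a slope $t\in K$. The same holds from peaks to valleys with $\mathrm{down}(K)$.

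*Proof.* The interior terms of $\mathrm{up}(K)$ lie strictly between $0$ and $H$. Hence such a walk enters some slope $t$, stays inside it, and reaches its peak on the last step. It therefore crosses every door of that slope toward the peak at least once. One of these crossings descends from $2t+2$ to $2t+1$. The profile has such a step only if $t\in K$.

Conversely, let $t\in K$. Follow slope $t$ to its peak, crossing the unique door at each level in $K\setminus\{t\}$ three times. This walk has profile $\mathrm{up}(K)$. Reversing walks proves the second statement. ∎

For a set $X$ of valleys and a sequence $\pi$ of hills, let $X\cdot\pi$ be the set of endpoints of walks that start in $X$ and have profile $\pi$. Let $U=\{1,3,\dots,\tau\}$. The slopes in $U$ match valley $s$ with peak $z_{2s+1}$, and slope $2s+2$ joins that peak to valley $s+1$. Lemma 2 thus gives the following operations.

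| Name | $K$ | $K'$ | Effect of $\mathrm{hill}(K,K')$ on $X$ |
|---|---|---|---|
| $\mathrm{keep}(T)$ | $\{2s+1:s\in T\}$ | $U$ | intersects it with $T$ |
| $\mathrm{grow}$ | $U$ | $\{1,\dots,\tau\}$ | adds $s+1$ for each $s\in X$ with $s<3m$ |
| $\mathrm{move}(s,s+1)$ | $U$ | $(U\setminus\{2s+1\})\cup\{2s+2\}$ | replaces $s$, if present, by $s+1$ |
| $\mathrm{move}(s+1,s)$ | $(U\setminus\{2s+3\})\cup\{2s+2\}$ | $U$ | replaces $s+1$, if present, by $s$ |

The hill $\mathrm{idle}=\mathrm{hill}(U,U)$ leaves $X$ unchanged. There is no slope 0, so adding 0 to $K$ never changes the effect of a hill.

**Theorem 1.** MCSD-DEC is PSPACE-hard, even when $\mathcal G$ is a corridor with two beam sensors, the costs are unit costs, $l=2$, $\mathcal I$ has four states, and $\mathcal D$ has eight states.

*Proof.* By reduction from the complement of LOOP. The idea is that the agent walks in a west wing and swaps the sensors, so that the system places it in the east wing. The set of rooms that the system considers possible stores the variables. The agent's walk guesses the outcome of each test, and a wrong guess gives the system a permanent explanation for its readings. The readings become inexplicable only after a correct computation that ends with $x_1=1$.

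Formally, we construct the instance in four parts.

**(a) The world graph.** Label the pair $\{h,h+1\}$ by $a$ if $h$ is even and by $b$ if $h$ is odd. Every profile $\pi$ then spells a word $\mathrm{word}(\pi)$. The two pairs containing any given integer have different labels, so a profile is determined by its first term and its word.

The corridor consists of two wings that share only the room $v_0$, of height $-2$. The east wing was defined above, and each of its doors gets the label of its pair of heights. The *west wing* has heights $-2,-1,0$, continued by $(3m+1)+2J+2$ copies of $\mathrm{hill}(\emptyset,\emptyset)$. Each of its doors gets the label opposite to that of its pair.

In the west wing, let $v_{\rm in}$ be the room after the first $3m+1$ hills. Let $v_{\rm out}$ be the room after $2J$ more hills, and let $v_{\rm end}$ be the last room.

**(b) The itinerary.** A walk is allowed if its observation sequence begins with $ab$. Four states suffice, and Assumption 1 holds.

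**(c) The deviation.** Valley $\langle i,\beta\rangle=3i-2+\beta$ represents $x_i=\beta$. The remaining valleys $Z=\{0,3,\dots,3m\}$ are *alarms*. Put
$$\mathrm{test}(i,0)=\mathrm{move}(3i-1,3i),\qquad \mathrm{test}(i,1)=\mathrm{move}(3i-2,3i-3).$$
Thus $\mathrm{test}(i,g)$ moves $\langle i,1-g\rangle$ to an alarm.

Suppose instruction $h$ is "if $x_i=\beta$ then $x_j:=\gamma$". For a *guess* $g\in\{0,1\}$, the *block* $B_h^g$ consists of two hills. The first is $\mathrm{test}(i,g)$, with 0 added to its set $K$ when $g=1$. The second is $\mathrm{move}(\langle j,1-\gamma\rangle,\langle j,\gamma\rangle)$ if $g=\beta$, and $\mathrm{idle}$ otherwise. Define
$$
\begin{aligned}
\mathrm{Init}&=\mathrm{grow}^{3m}\ \mathrm{keep}(\{\langle i,0\rangle:1\le i\le m\}),\\
\mathrm{Pass}&=\{B_1^{g_1}\cdots B_J^{g_J}:g_1,\dots,g_J\in\{0,1\}\},\\
\mathrm{Back}&=\mathrm{idle}^{2J},\\
\mathrm{Fin}&=\mathrm{test}(1,1)\ \mathrm{keep}(Z),\\
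\Pi&=(-2,-1,0)\ \mathrm{Init}\ \mathrm{Pass}\ (\mathrm{Back}\ \mathrm{Pass})^*\ \mathrm{Fin}.
\end{aligned}
$$

Each $\pi\in\Pi$ is the profile of the following walk $r_\pi$ in the west wing. It reaches $v_{\rm in}$ at the end of Init. It goes out to $v_{\rm out}$ during each Pass, returns to $v_{\rm in}$ during each Back, and goes on to $v_{\rm end}$ during Fin. It realizes a triple crossing of a level by crossing the corresponding door three times.

We now give an eight-state DFA with $W(\mathcal D)=\{r_\pi:\pi\in\Pi\}$. Call a west door a *level door* if its heights form a level. No room has two level doors, and rooms of height $0$ or $H$ have none.

There are three *modes*. Modes $0$ and $1$ point away from $v_0$, and mode $\mathsf{back}$ points toward it. A door is *marked* for a mode if it is crossed three times when the following profile is traced along the wing:

- for mode $0$, the profile $(-2,-1,0)\,\mathrm{Init}\,B_1^0\cdots B_J^0\,\mathrm{Fin}$, from $v_0$ to $v_{\rm end}$;
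- for mode $1$, the profile $B_1^1\cdots B_J^1$, from $v_{\rm in}$ to $v_{\rm out}$;
- for mode $\mathsf{back}$, the profile Back, from $v_{\rm out}$ to $v_{\rm in}$.

Each mode $\mu$ has two states, $\mu$ and $\mu'$. There are also an accepting state and a trap. The initial state is $0$.

In state $\mu$, the walk crosses the next west door in the direction of $\mu$. It enters $\mu'$ if that door is marked for $\mu$, and stays in $\mu$ otherwise. In state $\mu'$, the walk must cross the level door of its current room. It stays in $\mu'$ if this crossing is against the direction of $\mu$, and enters $\mu$ otherwise. These rules force exactly three crossings of each marked door. We amend them in four ways.

1. In state $0$, at height 2 on the first ascent of a block, the walk may instead step back to height 1 and enter state $1'$.
2. On reaching the end of a block in mode $1$, it enters state $0$.
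3. In state $0$ at $v_{\rm out}$, it may instead step toward $v_0$ and enter state $\mathsf{back}$. On reaching $v_{\rm in}$ in that mode, it enters state $0$.
4. On reaching $v_{\rm end}$, it enters the accepting state.

All other transitions lead to the trap. An edge determines its source room and its direction, so these rules define a DFA over $E$. The walk has only two kinds of choice. Rule 1 selects $B_h^1$ over $B_h^0$ and performs its triple crossing of level 0. Rule 3 selects another pass over Fin. Hence the accepted walks are exactly the $r_\pi$.

**(d) The costs.** Use unit costs and $l=2$.

The corridor has $O(m(m+J))$ rooms, and the construction takes polynomial time.

Every $r_\pi$ has an observation sequence beginning with $ba$. So the only alteration that can be deceptive is the swap $\sigma$ of $a$ and $b$, which costs 2. It satisfies $\mathcal O_\sigma(r_\pi)=\mathrm{word}(\pi)$.

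A walk with observation sequence $\mathrm{word}(\pi)$ is allowed, and its first step enters the east wing. From then on, each letter forces the next height. Since $\pi$ never returns to $-2$, the walk stays in the east wing and has profile $\pi$. Therefore $\sigma$ is deceptive if and only if, for every $\pi\in\Pi$, the hills of $\pi$ take $\{0\}$ to a nonempty set.

For $\xi\in\{0,1\}^m$, let $X_\xi=\{\langle i,\xi_i\rangle:1\le i\le m\}$. Init takes $\{0\}$ to $X_{0^m}$. Consider a block $B_h^g$ applied to $X_\xi$, where instruction $h$ tests $x_i$.

- If $g=\xi_i$, the test changes nothing. The second hill produces $X_{\xi'}$, where $\xi'$ is the result of executing instruction $h$ on $\xi$.
- If $g\ne\xi_i$, the test puts an alarm into the set. No hill after Init removes an alarm, so the final set is nonempty.

Back changes nothing. Finally, $X_\xi\cdot\mathrm{Fin}$ is empty if $\xi_1=1$, and is $\{0\}$ otherwise.

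($\Rightarrow$) Suppose $x_1=1$ after some pass. The profile that guesses correctly and stops after that pass gives the empty set. So no alteration is deceptive.

($\Leftarrow$) Suppose no alteration is deceptive. Then some profile gives the empty set. All its guesses must be correct, and so $x_1=1$ after its last pass.

Since PSPACE is closed under complement, the theorem follows from Lemma 1. ∎

**Corollary 1.** Unless NP = PSPACE, there is no polynomial-time many-one reduction from MCSD-DEC to feasibility of integer linear programs, even for the instances of Theorem 1.

*Proof.* Feasibility of integer linear programs is in NP [11]. ∎

**Corollary 2.** Let $\alpha(n)$ be a positive integer computable in time polynomial in $n$. Unless P = PSPACE, no polynomial-time algorithm approximates MCSD within the factor $\alpha(n)$. This holds even on feasible corridor instances with three beam sensors and finite costs.

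*Proof.* In the construction above, relabel the first west door with a new event $d$. Allow the walks whose observation sequence begins with $aba$ or lies in $d^+$. Let $\Lambda=3\alpha(n)+1$, set $c(a,d)=c(b,d)=\Lambda$, and use unit costs otherwise.

Mapping every event to $d$ is deceptive, because an allowed walk may cross the $d$-door repeatedly. So the instance is feasible.

Every deviation now begins with $dab$ and contains no further $d$. A deceptive alteration of cost below $\Lambda$ sends neither $a$ nor $b$ to $d$. It must therefore be $d\mapsto a$, $a\mapsto b$, $b\mapsto a$. This map costs 3 and turns the observations of $r_\pi$ into $\mathrm{word}(\pi)$, which begins with $aba$. As before, it is deceptive exactly when the LOOP answer is No. The optimum is thus 3 in that case, and at least $\Lambda>3\alpha(n)$ otherwise. ∎

## 4 Sensor Alteration Verification

The method of [13] determinizes the product of the itinerary and the world graph. Assumption 1 allows us to determinize the world graph alone.

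**Lemma 3.** An alteration $A$ is deceptive if and only if both of the following hold:

- (R) $\mathcal O_A(W(\mathcal D))\subseteq\mathcal O(\mathrm{Walks}(\mathcal G))$;
- (S) $\mathcal O_A(W(\mathcal D))\cap\mathcal O(\mathrm{Walks}(\mathcal G)\setminus W(\mathcal I))=\emptyset$.

*Proof.* By Assumption 1, $\mathcal O(\mathrm{Walks}(\mathcal G))$ is the disjoint union of $\mathcal O(W(\mathcal I))$ and $\mathcal O(\mathrm{Walks}(\mathcal G)\setminus W(\mathcal I))$. ∎

**Lemma 4.** Condition (S) can be checked in polynomial time. Condition (R) can be checked in time $2^nN^{O(1)}$, or alternatively in polynomial space.

*Proof.* For (S), follow two walks simultaneously, recording a state of $\mathcal D$ for the first and a state of $\mathcal I$ for the second. A step uses edges $e,e'$ with $\mathcal O_A(e)=\mathcal O(e')$. The condition fails exactly when we can reach a tuple in which $\mathcal D$ accepts and $\mathcal I$ rejects. There are $n^2|Q_{\mathcal D}||Q_{\mathcal I}|$ tuples.

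For (R), use triples $(q,v,X)$ with $q\in Q_{\mathcal D}$, $v\in V$, and $X\subseteq V$. Start with the initial state of $\mathcal D$, the vertex $v_0$, and the set $\{v_0\}$. An edge $e$ leaving $v$ leads to
$$\bigl(\delta_{\mathcal D}(q,e),\ \mathrm{tgt}(e),\ \{\mathrm{tgt}(e'):\mathrm{src}(e')\in X,\ \mathcal O(e')=\mathcal O_A(e)\}\bigr).$$
By induction, after a walk $r$ the set $X$ consists of the endpoints of all walks with observation sequence $\mathcal O_A(r)$. So (R) fails exactly when a triple with $q$ accepting and $X=\emptyset$ is reachable.

Searching the $|Q_{\mathcal D}|n2^n$ triples gives the time bound. Guessing a path one triple at a time gives the space bound, since NPSPACE = PSPACE [15]. ∎

**Theorem 2.** MCSD-DEC is PSPACE-complete, both in general and under the restrictions of Theorem 1.

*Proof.* Enumerate the alterations, and test each one of cost at most $l$ by Lemmas 3 and 4, reusing space. Hardness is Theorem 1. ∎

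The same lemmas identify two easier cases. Call $\mathcal G$ *observation-deterministic* if distinct edges leaving a vertex have distinct observations.

**Proposition 1.** MCSD-DEC is in P when $k=1$. It is NP-complete on observation-deterministic world graphs, even when every edge has its own single event.

*Proof.* If $k=1$, the only alteration is the identity. It satisfies (R), so only its cost and (S) need checking.

In an observation-deterministic graph, every reachable set $X$ in Lemma 4 has at most one element. Verification then takes polynomial time, which gives membership in NP.

For hardness, take a graph $G$ whose vertices differ from $1,2,3$. Build a one-vertex world with one loop, carrying its own event, for each element of $V(G)\cup\{1,2,3\}$. Allow the walks $ij$ with distinct $i,j\in\{1,2,3\}$. Let the deviation consist of the walks $uv$ with $uv\in E(G)$. With unit costs and $l=k$, the answer is Yes exactly when $G$ is 3-colorable. ∎

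*Remark.* The instances built in [13] give every edge its own event, so they lie in this NP-complete class. That reduction, from multicut, appears to need repair. Its deviation contains every source–target path with at least one red edge, so every red edge on such a path must be altered. A two-edge path then needs two alterations although its minimum cut has size one. Proposition 1 establishes the stated NP-hardness independently.

## 5 Planning Sensor Alteration Attacks

**Theorem 3.** MCSD can be solved in time $k^k2^nN^{O(1)}$.

*Proof.* Test all $k^k$ alterations by Lemmas 3 and 4, and keep a cheapest deceptive one. ∎

Neither automaton contributes to the exponent. We now show that the remaining exponent is conditionally optimal.

A *branching program* is a directed acyclic graph with a start node, an accepting sink, and a rejecting sink. Every non-sink node tests a Boolean variable and has a 0-successor and a 1-successor. The program is *satisfiable* if some assignment leads to the accepting sink.

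**Lemma 5.** Let $\mathcal B$ be a branching program with variables split into $x\in\{0,1\}^p$ and $u\in\{0,1\}^m$, where $p\ge0$ and $m\ge1$. In polynomial time one can construct a unit-cost MCSD instance that is feasible if and only if $\mathcal B$ is satisfiable. It has $n=m+9$ vertices. Its number of events depends only on $p$: we have $k=2$ if $p=0$, and $k\log k=(1+o(1))p$ as $p\to\infty$.

*Proof.* The idea is that the alteration chooses $x$, and each deviation claims to show that $\mathcal B$ rejects $(x,u)$ for every $u$. The world graph can explain exactly those claims that contain an error.

**(a) The events.** If $p=0$, put $\kappa=\lambda=0$. Otherwise let $\kappa\ge2$ be least with $\kappa\lfloor\log\kappa\rfloor\ge p$, and put $\lambda=\lfloor\log\kappa\rfloor$. The events, each with its own sensor, are:

- two control events $a$ and $b$;
- *data events* $\Delta=\{y_0,\dots,y_{\kappa-1}\}$;
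- *question events* $z_{i,\beta}$, for $1\le i\le\lambda$ and $\beta\in\{0,1\}$.

Thus $k=\kappa+2\lambda+2$. Minimality of $\kappa$ gives the stated estimate.

Let $\mathrm{bit}_i(y_h)$ be the $i$th least significant bit of $h$. Name the variables of $x$ by distinct pairs $(j,i)$ with $0\le j<\kappa$ and $1\le i\le\lambda$. An alteration with $A(\Delta)\subseteq\Delta$ defines an assignment $x_A$, in which variable $(j,i)$ has value $\mathrm{bit}_i(A(y_j))$. Every assignment arises in this way, because $2^\lambda\le\kappa$ when $p>0$.

A *query* is an observation $\{y,z_{i,\beta}\}$ with $y\in\Delta$. It is *true* if $\mathrm{bit}_i(y)=\beta$, and *false* otherwise.

**(b) The register.** This part of the world graph has vertices $s_0,\dots,s_3$, $c_1,\dots,c_m$, $c_m'$, and an alarm $\bot$. Its edges are:

- $s_j\xrightarrow{b}s_{j+1}$ for $j<3$;
- $s_j\xrightarrow{a}s_0$ for every $j$, and $s_j\xrightarrow{a}c_1$ for $j\in\{1,3\}$;
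- $c_i\xrightarrow{b}c_i$ and $c_i\xrightarrow{a}c_{i+1}$ for $i<m$;
- $c_m\xrightarrow{b}c_m'$, $c_m\xrightarrow{a}\bot$, and $c_m'\xrightarrow{a}\bot$;
- a loop for every query at each of $s_0,c_1,\dots,c_m$;
- an edge from $s_0$ to $\bot$ for every false query;
- loops at $\bot$ for $a$, for $b$, and for every query.

For bits $g,w$, define the *command* $[g,w]=b^{2g+w}a$. Suppose the set of possible vertices is $\{s_0\}\cup\{c_i:i\in R\}$. Reading $[g,w]$ keeps $s_0$, shifts each $c_i$ with $i<m$ to $c_{i+1}$, and inserts $c_1$ exactly when $w=1$. If $m\in R$, the old $c_m$ becomes $\bot$ when $g=0$ and disappears when $g=1$.

A query preserves the set, and adds $\bot$ exactly when it is false. Once present, $\bot$ remains present and does not affect the other vertices.

**(c) The transcripts.** A *round* at a node $\nu$ of $\mathcal B$ consists of at most one query, followed by $[g_1,w_1]\cdots[g_m,w_m]$. We regard $g,w\in\{0,1\}^m$ as integers, least significant bit first. There are three kinds of round.

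- If $\nu$ tests variable $(j,i)$ of $x$, the query is $\{y_j,z_{i,\beta}\}$ for some $\beta$, and $w=g$. The next node is the $\beta$-successor of $\nu$.
- If $\nu$ tests $u_i$, there is no query, and $w=g$. The next node is the $g_i$-successor of $\nu$.
- If $\nu$ is the rejecting sink, there is no query, and $w=g+1\bmod 2^m$. The next node is the start node.

A *transcript* is a nonempty sequence of rounds followed by $b^4$, subject to three conditions. Write $g^t,w^t$ for the vectors of round $t$, and put $w^0=0^m$.

1. The first round is at the start node, and each later round is at the prescribed next node.
2. For every $t$, the vectors $g^t$ and $w^{t-1}$ have equally many ones.
3. The last round is at the rejecting sink and has $g=1^m$.

A nondeterministic automaton for the transcripts can be built in polynomial time. It stores the current and next nodes, its position in the round and in the current command, and a carry bit. It also stores three counters bounded by $m$, for the ones in $w^{t-1}$, $g^t$, and $w^t$.

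Suppose $A(\Delta)\subseteq\Delta$. For a transcript $T$, let $T^A$ result from replacing each $y_j$ by $A(y_j)$.

*Claim.* Some $T^A$ cannot be read from $s_0$ if and only if $\mathcal B$ rejects $(x_A,u)$ for every $u$.

The last round of a transcript writes $0^m$, and $b^4$ cannot be read from $s_0$. So $T^A$ is unreadable exactly when $\bot$ is never reached. A bit written by one command is examined $m$ commands later. Hence $\bot$ is avoided exactly when all queries of $T^A$ are true and $w^{t-1}\le g^t$ coordinatewise for every $t$. By condition 2, this inequality is equivalent to $w^{t-1}=g^t$.

The unreadable transcripts are therefore exactly the correct records of running $\mathcal B$ on $(x_A,u)$ for $u=0,1,2,\dots$ modulo $2^m$. Such a record advances $u$ only after a rejection, and ends with a rejection of $u=1^m$. It exists exactly when every $u$ is rejected. This proves the claim.

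**(d) The itinerary and deviation.** Let $\zeta$ list the question events in a fixed order, as singleton observations. Add vertices $v_0,v_1$ and edges $v_0\xrightarrow{a}v_1\xrightarrow{b}s_0$. Give $v_1$ a loop for each data event and each question event. Allow the walks whose observation sequence has a prefix in $a\,\zeta\,\Delta^\kappa\,b$. Assumption 1 holds.

Let $P=a\,\zeta\,y_0\cdots y_{\kappa-1}\,b$. Let $L$ consist of $P$ and all words $PT$ with $T$ a transcript. A bar will denote the interchange of $a$ and $b$. Every word of $\bar L$ begins with $b$. Take a polynomial-size nondeterministic automaton, with one initial state and no empty moves, for the words that follow this first letter.

Add a vertex $v_2$ and an edge $v_0\xrightarrow{b}v_2$. For each transition of the automaton, add a separate loop at $v_2$ with the same label. Let $\mathcal D$ accept the edge to $v_2$ followed by any accepting run. This is a DFA of polynomial size, because each loop names its transition. We have $\mathcal O(W(\mathcal D))=\bar L$ and $n=m+9$.

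To disguise $\bar P$, an alteration must swap $a$ and $b$, fix each question event, and map $\Delta$ into $\Delta$. For any such $A$, the altered $\bar P$ lies in $a\,\zeta\,\Delta^\kappa\,b$ and leads only to $s_0$. So $A$ is deceptive exactly when every $T^A$ can be read from $s_0$. By the claim, this means that $\mathcal B$ accepts $(x_A,u)$ for some $u$. ∎

SETH [8] asserts that for every $\varepsilon>0$ there is a clause width for which satisfiability of CNF formulas on $M$ variables cannot be decided in time $O(2^{(1-\varepsilon)M})$. We need only the corresponding assumption for branching programs, a weaker kind of hypothesis studied by Abboud *et al.* [1].

**Theorem 4.** Suppose that, for some $\varepsilon\in(0,1)$, feasibility of unit-cost MCSD on general world graphs can be decided within one of the following bounds:

1. $2^{(1-\varepsilon)n}N^{O(1)}$ on instances with $k=2$;
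2. $k^{(1-\varepsilon)k}N^{O(1)}$ on instances with $n=10$;
3. $(k^k2^n)^{1-\varepsilon}N^{O(1)}$ on instances with $|n/(k\log k)-\theta|\le\eta$, for some fixed rationals $\theta,\eta>0$.

Then satisfiability of branching programs with $M$ variables and $s$ nodes can be decided in time $2^{(1-\varepsilon/2)M}(M+s)^{O(1)}$. In particular, SETH is false.

*Proof.* Apply Lemma 5 with $p=M-m$. Take $m=M$ in case 1, $m=1$ in case 2, and $m=\lceil\theta M/(1+\theta)\rceil$ in case 3. For large $M$ the instance belongs to the stated class, and $N$ is polynomial in $M+s$. In every case $k^k2^n=2^{(1+o(1))M}$, which gives the time bound. The last statement follows because a CNF formula has a branching program with one test node per literal occurrence. ∎

Case 3, with $\theta=1$ and small $\eta$, shows that SETH also excludes time $(k^k+2^n)N^{O(1)}$. Under that hypothesis, the costs of choosing an alteration and of verifying it multiply.

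## 6 Case Study

We trace the reduction of Theorem 1 by hand on a program with two instructions:

1. if $x_2=1$ then $x_1:=1$;
2. if $x_2=0$ then $x_2:=1$.

Valleys 1 and 2 represent $x_1$, valleys 4 and 5 represent $x_2$, and valleys 0, 3, and 6 are alarms. With the sensors swapped, the system considers valleys $\{1,4\}$ possible after Init.

| Guesses, by pass | Set before Fin | Set after Fin | Outcome |
|---|---|---|---|
| $(0,0)$ | $\{1,5\}$ | $\{0\}$ | undetected, since $x_1$ is still 0 |
| $(1,0)$ | $\{2,3\}$ | $\{3\}$ | undetected, since the first guess was wrong |
| $(0,0),(1,1)$ | $\{2,5\}$ | $\emptyset$ | detected |

The third walk makes the instance infeasible. If the second instruction is deleted, $x_1$ never becomes 1, and the swap is deceptive for the resulting instance.

## 7 Conclusion

Minimum-cost sensor deception is PSPACE-complete, and a corridor with two beam sensors and constant-size automata is already enough. Certification confines the difficulty of verification to one question: whether the altered readings could come from any walk at all. This yields a $k^k2^nN^{O(1)}$ algorithm whose exponent is optimal on general world graphs under SETH.

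Two questions remain. We do not know whether a deviation automaton with fewer than eight states suffices for PSPACE-hardness in corridors. Also, the proof of Theorem 4 uses one-way edges, so corridors may admit a smaller exponent.
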